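# The price of dependent input variables in high-dimensional approximation

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the recovery of a function with mixed Sobolev smoothness $m\in\mathbb N$ and few variable interactions from $M$ exact values at i.i.d. points with dependent coordinates. Smoothness is measured after transforming each variable by its distribution function, and the error is measured in $L_2$ of the sampling distribution. For known marginals, and under two local conditions on the copula, we determine the optimal error up to logarithmic factors. It is $M^{-1/2}v(1/M)^{m-1/2}$, where $v(t)$ is essentially the largest volume of a box of probability $t$ in a group of interacting variables. For a nondegenerate Gaussian copula the exponent is $\frac12+\theta(m-\frac12)$, where $\theta$ is the smallest eigenvalue among the correlation matrices of these groups. We also find the exponents for Student and Clayton copulas. A regularized least squares method with a sparse matrix attains the bound without knowing the copula. For fixed interaction order, its constants are polynomial in the number of ANOVA terms. If the marginals are unknown as well, the worst case over all marginals adds a term $M^{-1}$, again up to logarithms. This term disappears in a weighted space which accounts for the local variation of the marginal densities.

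*Keywords:* Dependent input variables, copulas, variable transformations, least squares approximation, random sampling, ANOVA decomposition

## 1 Introduction

The input variables of measured data are rarely independent. We consider a function $f$ on a product $\Omega$ of $d$ intervals, whose exact values are given at $M$ points drawn independently from a density $\rho$. We assume that $f$ is a sum of terms $f_u(y_u)$, where $u$ runs through a family $U$ of sets of at most $\nu$ variables. Our question is how dependence between the variables changes the best possible error in $L_2(\Omega,\rho)$.

**Motivation**

Potts and Weidensager [15] treat product densities. They transform every variable by its distribution function, which makes the samples uniform, and then apply the hyperbolic wavelet regression of [13]. For a known density and a transformed function of periodic mixed smoothness $m$, the error is $M^{-m}$ up to logarithms. They leave dependent variables open, see [15, Remark 3.2 and Section 8].

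For dependent variables the transformed samples follow the copula density of $\rho$. If this density is bounded above and below, only the constants change. The usual models of dependence violate this assumption. For example, a Gaussian copula density comes arbitrarily close to zero as soon as one correlation is nonzero. One might hope that this is harmless, since the error is weighted by the same density. We show that it changes the exponent.

We associate with the copula and with $U$ a function $v$, the *dependence profile* (Definition 3.1). Assume the local conditions (A) and (B) of Section 3, and let the marginals be known. Our main result, Theorems 5.1 and 5.2, states that for large $M$ the optimal worst-case error is

$$M^{-1/2}\,v(1/M)^{m-1/2} \tag{1.1}$$

up to powers of $\log(dM)$ and $|U|$. For three standard families this equals $M^{-1/2-\theta(m-1/2)}$ up to logarithms, with the following values of $\theta$.

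| Copula | $\theta$ |
|---|---|
| Gaussian, positive definite correlation matrix $\Sigma$ | $\min_{\varnothing\ne u\in U}\lambda_{\min}(\Sigma_u)$ |
| Student, $k$ degrees of freedom, positive definite $\Sigma$ | $k/(k+\nu-1)$ |
| Clayton, parameter $a>0$ | $1/(1+a(\nu-1))$ |

*Table 1.1: The exponent $\theta$. Here $\nu=\max_{u\in U}|u|$, and $\Sigma_u$ is the principal submatrix belonging to $u$.*

Consider pairwise interactions and a Gaussian copula. If $\sigma$ is the largest absolute correlation of an interacting pair, the exponent is $m-(m-\frac12)\sigma$. For $m=2$ and $\sigma=\frac12$, no algorithm improves on $M^{-5/4}$ by more than logarithms, whereas independent variables give $M^{-2}$. Correlations between variables that do not interact leave the exponent unchanged.

**The approach**

A box of volume $V$ and probability about $1/M$ is often missed by the sample. It supports a function of norm one and height $V^{m-1/2}$. This gives the lower bound.

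The main work is to show that nothing worse can happen. The absence of large empty boxes does not suffice by itself, because different ANOVA terms may cancel along correlated samples. We represent the hierarchical coefficients by integrals which stay away from the boundary of the cube and annihilate all ANOVA terms that do not contain the given variables. An induction over the order of the terms yields a Nikolskii-type inequality, Lemma 4.2. This inequality tolerates arbitrary bounded perturbations, which is what allows us to pass from $L_\infty$ to $L_2$ with the full gain $M^{-1/2}$.

The same inequality applies to grids of empirical quantiles. Thus we also cover the case where neither the copula nor the marginals are known (Section 6).

**Related work and other approaches**

Least squares estimates based on the Christoffel function and matrix concentration go back to [3]. See [10] for reproducing kernel Hilbert spaces and [2] for the regularized Christoffel function. We use this technique, together with the Smolyak decomposition [4]. Our contribution to it is the bound on the Christoffel function for a non-product measure. Recovery from uniform i.i.d. samples is treated in [1, 10, 13] for mixed smoothness. For isotropic smoothness, [12] describes the error by the holes of the point set. Bases composed with a distribution function appear in [11], and vanishing design densities in univariate noisy regression in [7].

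The generalized ANOVA decomposition for dependent variables is due to [9, 17], and it is used for approximation in [16]. Recent minimax results [5, 6] concern noisy data, and the strength of the dependence does not enter their exponents. In [6], where the joint density is bounded above and below, rough unknown marginals slow down additive regression. Theorem 6.2 shows a related effect for exact data. Eigenvalues of the latent correlation matrix control the stability of additive models under Gaussian copulas [8]. We know of no earlier result which determines the rate for exact samples, mixed smoothness and these copulas.

**Outline**

Section 2 introduces the function spaces, and Section 3 the dependence profile. Section 4 contains the method and its analysis. Sections 5 and 6 treat known and unknown marginals. Section 7 discusses the algorithm in high dimensions. The three copula families are analyzed in Appendix A.

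## 2 Preliminaries

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with known open intervals $\Omega_i$, bounded or not. The marginal densities $\rho_i$ of $\rho$ are assumed to be continuous and positive. Their distribution functions $R_i$ define the transformation

$$R(y)=(R_1(y_1),\dots,R_d(y_d))\in(0,1)^d .$$

The law $\mu$ of $x=R(y)$ is the copula. We denote its density by $c$ and the density of $x_u$ by $c_u$. In particular $c_{\{i\}}=1$. We identify a real function $f$ on $\Omega$ with $g=f\circ R^{-1}$, so that $\|f\|_{L_2(\Omega,\rho)}=\|g\|_\mu$, the norm in $L_2(\mu)$.

**Notation**

The family $U$ of subsets of $[d]=\{1,\dots,d\}$ is closed under taking subsets. We put $S=|U|$ and $\nu=\max_{u\in U}|u|\ge1$, and we assume that $c_u$ is continuous and positive for $u\in U$. Furthermore,

$$L=\log(3dM),\qquad \tau(x_i)=\min\{x_i,1-x_i\},\qquad \tau(x_u)=\prod_{i\in u}\tau(x_i).$$

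We fix $m\in\mathbb N$ and $r\ge1$. Unless stated otherwise, constants depend only on $m$, $\nu$ and $r$. For $M$ transformed samples $x^1,\dots,x^M$ we write $\|g\|_M^2=M^{-1}\sum_l|g(x^l)|^2$.

### 2.1 Weighted function spaces

In direction $i$ we use one of two Hilbert norms for $g=f\circ R_i^{-1}$:

$$\|g\|^2=\sum_{k=0}^m\int_0^1|g^{(k)}|^2\,dx, \tag{2.1}$$

$$\|g\|^2=\int_{\Omega_i}\Big(|f|^2\rho_i+|f'|^2\rho_i^{-1}\delta_i^{2-2m}+|f^{(m)}|^2\rho_i^{1-2m}\Big)\,dy. \tag{2.2}$$

Here $\delta_i(y)$ is the largest $s\le1$ such that $\rho_i$ varies by at most a factor $2$ on $\{y':|R_i(y')-R_i(y)|<s\}$. For an interval $I\subset(0,1)$ we obtain $\|g\|_I$ by restricting the integral to $I$, or to $R_i^{-1}(I)$. Both norms dominate the norm of $H^1(0,1)$. Hence $\|g\|_\infty\lesssim\|g\|$.

**Definition 2.1.** Let $H_u$ be the Hilbert tensor product of the univariate spaces with $i\in u$, and let $H_\varnothing=\mathbb R$. We put

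$$\|f\|^2=\min\Big\{\sum_{u\in U}\|g_u\|_{H_u}^2:\ f\circ R^{-1}=\sum_{u\in U}g_u(x_u)\Big\}.$$

The resulting space is called $H^m_U(\rho)$ for (2.1) and $W^m_U(\rho)$ for (2.2).

The first space describes the mixed smoothness of the transformed function, as in [15], but requires no periodicity. The second one is modelled on the derivative norms of [15, Section 4.1].

**Example 2.2.** For the normal and the Cauchy density we have $|\rho_i'|/\rho_i^2\lesssim1/\tau(R_i)$, and so $\delta_i\gtrsim\tau(R_i)$. With $q=R_i^{-1}$, the derivative norm of [15] has the weights of (2.2) for $f$ and $f^{(m)}$, and the weight $\rho_i\sum_{\alpha=1}^m|q^{(\alpha)}(R_i)|^2$ for $f'$. Since $|q^{(m)}|\asymp q'\tau^{1-m}$ near $0$ and $1$, that norm dominates (2.2) up to a constant.

### 2.2 Matrix concentration

We use the following case of [18, Theorem 1.1]. If $Z_1,\dots,Z_M$ are independent positive semidefinite $N\times N$ matrices with $\mathbb EZ_l=\mathrm{Id}$ and $\|Z_l\|\le K$, then

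$$\mathbb P\Big(\lambda_{\min}\Big(\frac1M\sum_lZ_l\Big)\le\frac12\Big)\le N e^{-M/(8K)}. \tag{2.3}$$

## 3 Transformations of dependent variables

Near $x_u$, a box at a distance from the boundary comparable to its side lengths has volume $\lesssim\tau(x_u)$. A small box of probability $t$ has volume about $t/c_u(x_u)$. This suggests the following quantity.

**Definition 3.1.** The *dependence profile* is

$$v(t)=\max_{\varnothing\ne u\in U}\ \sup_{x_u\in(0,1)^u}\min\Big\{\tau(x_u),\ \frac{t}{c_u(x_u)}\Big\},\qquad t>0.$$

The profile is nondecreasing. The sets with one element and the definition itself give

$$\min\{t,\tfrac12\}\le v(t)\le\tfrac12,\qquad v(Kt)\le Kv(t)\quad(K\ge1). \tag{3.1}$$

We call a closed interval $I\subset(0,1)$ *admissible* if $|I|\le30\operatorname{dist}(I,\{0,1\})$. An admissible box is a product of admissible intervals. The upper bounds need the first of the following conditions, and the lower bound (1.1) needs the second.

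**(A)** There is $\kappa\in(0,1]$ with the following property. For every $u\in U\setminus\{\varnothing,[d]\}$ and every admissible box $Q\subset(0,1)^u$ there is a probability density $\pi$ on $(0,1)^{u^c}$ such that

$$c(x)\ge\kappa\,c_u(x_u)\,\pi(x_{u^c})\quad\text{for }x_u\in Q .$$

**(B)** There is $B\ge1$ such that all $c_u$, $u\in U$, are continuously differentiable and

$$\tau(x_i)\,|\partial_i\log c_u(x_u)|\le B\log(1/\tau(x_u))\quad\text{for }i\in u.$$

Condition (A) is a local Doeblin condition: the conditional laws of the remaining variables overlap as long as $x_u$ stays in one admissible box. Neither condition bounds $c$ from above or below.

**Proposition 3.2.** *The copulas of Table 1.1 satisfy (A) and (B), and*

$$C^{-1}\,t^\theta\,(\log(1/t))^{-\nu/2}\le v(t)\le C\,t^\theta\qquad(0<t\le\tfrac12).$$

*The numbers $C$, $\kappa$ and $B$ depend only on $\nu$ and, where they occur, on $k$, $a$ and $\Gamma=\max_i(\Sigma^{-1})_{ii}$.*

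The proof is given in Appendix A. The number $\Gamma$ is the largest variance inflation factor. The dimension does not enter otherwise.

## 4 Regularized multilevel regression

Let $C_0$ be a sufficiently large constant and let $M\ge2C_0L$. We choose the maximal level $n\ge1$ as the largest integer with $2^n\le M/(C_0L)$.

### 4.1 The approximation operator

To treat known and unknown marginals together, we list the properties of the univariate spaces that we need. The middle half of an interval $I$ is denoted by $I^\circ$.

**Definition 4.1.** Let $0\le\epsilon\le1$ and $b_j=2^{-j(m-1/2)}+\epsilon$. An *$\epsilon$-scale* consists of partitions $\mathcal D_0,\dots,\mathcal D_n$ of $(0,1)$ into intervals, called cells, and of spaces $\mathcal P_I$ of functions on the cells, with these properties.

- **(P1)** We have $\mathcal D_0=\{(0,1)\}$. Every cell of $\mathcal D_{j-1}$ is the union of two cells of $\mathcal D_j$, and $2^{-j-1}\le|I|\le2^{-j+1}$ for $I\in\mathcal D_j$.
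- **(P2)** Every $\mathcal P_I$ contains the constants, and $\mathcal P_{(0,1)}$ contains nothing else. If $I\subset J$, then $\mathcal P_J|_I\subset\mathcal P_I$.
- **(P3)** The space $\mathcal P_I$ has a basis of at most $m$ functions $\varphi_{I,k}$ with $|\varphi_{I,k}|\le1$ and $\sum_ka_k^2\lesssim|I|^{-1}\int_{I^\circ}|\sum_ka_k\varphi_{I,k}|^2dx$.
- **(P4)** For $I\in\mathcal D_j$ we have $\inf_{p\in\mathcal P_I}\sup_I|g-p|\lesssim b_j\|g\|_I$.

Fix an $\epsilon$-scale in every direction, and extend the basis functions by zero. For $u\in U$ and $j\in\{0,\dots,n\}^u$ take all tensor products of basis functions on cells of the levels $j_i$, and multiply them by

$$\omega_j=2^{-|j|(m-1/2)}+\epsilon,\qquad |j|=\sum_ij_i .$$

We collect all these functions in a vector $\psi(x)\in\mathbb R^N$ and write $F_a=a^\top\psi$. Then $\log N\lesssim L$, and $\psi(x)$ has $\lesssim SL^\nu$ nonzero entries for each $x$. The approximation to $f$ is $\hat f=F_{\hat a}\circ R$, where

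$$\hat a=\operatorname*{argmin}_{a\in\mathbb R^N}\ \|g-F_a\|_M^2+\lambda|a|_2^2,\qquad\lambda=2^{-n}b_n^2 . \tag{4.1}$$

No parameter depends on the copula.

For the analysis let $\mathcal P_j$ be the space of functions which belong to $\mathcal P_I$ on each $I\in\mathcal D_j$. Let $P_jg\in\mathcal P_j$ be defined on $I$ as the best approximation to $g$ in $L_2(I^\circ)$. By (P3),

$$P_jg(x)=\int_{I^\circ}k(x,s)g(s)\,ds\quad(x\in I),\qquad|k|\lesssim|I|^{-1}. \tag{4.2}$$

Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Then $\Delta_j$ vanishes on $\mathcal P_{j'}$ for $j'<j$. For a multi-index $j$, the symbols $\mathcal P_j$ and $\Delta_j$ denote tensor products.

### 4.2 Stability

Let $V_\ell$ be the sum of the spaces $\mathcal P_j$ with $j\in\{0,\dots,n\}^d$, $\operatorname{supp}j\in U$ and $|j|\le\ell$. For $\ell<0$ we have $V_\ell=\{0\}$.

**Lemma 4.2.** *Assume (A). Let $t>0$ and $2^{-\ell}>60^\nu v(t)$. For all $p\in V_\ell$ and all bounded measurable functions $h$ on $(0,1)^d$,*

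$$\|p\|_\infty\lesssim SL^{\nu^2}E,\qquad E=(\kappa t)^{-1/2}\|p+h\|_\mu+\|h\|_\infty .$$

*Proof.* We may assume $\ell\ge0$. Then $t<\frac12$ by (3.1). We have $p=\sum_j\Delta_jp$, where only indices with $\operatorname{supp}j\in U$ and $|j|\le\ell$ contribute. Put

$$p_u=\sum_{\operatorname{supp}j=u}\Delta_jp .$$

This function depends only on $x_u$. Fix a contributing index $j$ with support $u\ne\varnothing$, and a point $x$. On $\mathcal P_n$ we have $\Delta_1+\dots+\Delta_n=\mathrm{Id}-P_0$, and $\Delta_{j_i}P_0=0$ for $i\in u$. Therefore

$$\Delta_jp=\Big(\bigotimes_{i\in u}\Delta_{j_i}\Big)p_u. \tag{4.3}$$

*Step 1: the kernel is supported in an admissible box.* For $i\in u$ let $x_i\in I\subset J$, where $I$ has level $j_i$ and $J$ has level $j_i-1$. Remove an interval of length $|J|/32$ from each end of $J$, and call the remaining closed interval $J_i^*$. It is admissible and has length at least $2^{-j_i-1}$. Since $|I|\ge|J|/8$, it contains $I^\circ\cup J^\circ$. By (4.2),

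$$\Delta_{j_i}g(x_i)=\int_{J_i^*}k_i(s)g(s)\,ds,\qquad|k_i|\lesssim|J_i^*|^{-1},\qquad\int k_i=0 .$$

*Step 2: the box carries enough probability.* The box $Q=\prod_{i\in u}J_i^*$ has volume $|Q|\ge2^{-\ell-\nu}>30^\nu v(t)$. Thus $\tau(s_u)\ge30^{-\nu}|Q|>v(t)$ on $Q$. Definition 3.1 then forces $t/c_u(s_u)\le v(t)\le|Q|$ on $Q$. With the density $\pi$ from (A), which is omitted if $u=[d]$, we obtain

$$c(s)\ge\kappa t\,|Q|^{-1}\mathbf 1_Q(s_u)\,\pi(s_{u^c}). \tag{4.4}$$

Define the functional

$$\Lambda F=\int F(s)\prod_{i\in u}k_i(s_i)\,\pi(s_{u^c})\,ds .$$

The function $|Q|^{-1}\mathbf 1_Q\pi$ is a probability density. Hence (4.4) and the Cauchy–Schwarz inequality give

$$|\Lambda F|\lesssim\|F\|_\infty,\qquad|\Lambda F|\lesssim(\kappa t)^{-1/2}\|F\|_\mu .$$

Writing $p=(p+h)-h$, we see that $|\Lambda p|\lesssim E$.

*Step 3: separation of the terms.* If $u\not\subset w$, choose $i\in u\setminus w$. Neither $p_w$ nor $\pi$ depends on $s_i$, and $\int k_i=0$, so $\Lambda p_w=0$. By (4.3) we have $\Lambda p_u=\Delta_jp(x)$. Consequently

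$$\Delta_jp(x)=\Lambda p-\sum_{w\in U,\ w\supsetneq u}\Lambda p_w .$$

There are at most $n^\nu\lesssim L^\nu$ indices $j$ with support $u$. Therefore

$$\|p_u\|_\infty\lesssim L^\nu\Big(E+\sum_{w\in U,\ w\supsetneq u}\|p_w\|_\infty\Big).$$

Let $A_k=\sum_{|u|=k}\|p_u\|_\infty$. Every $w\in U$ has at most $2^\nu$ subsets, so $A_k\lesssim L^\nu(SE+\sum_{l>k}A_l)$ for $1\le k\le\nu$. Induction from $k=\nu$ down to $k=1$ yields $\sum_{k\ge1}A_k\lesssim SL^{\nu^2}E$. Finally, the constant term satisfies

$$|p_\varnothing|\le\|p+h\|_\mu+\|h\|_\infty+\sum_{k\ge1}A_k,$$

and $\kappa t\le1$. ∎

### 4.3 Error estimates

The next lemma uses only that $\mu$ has uniform marginals.

**Lemma 4.3.** *Let $\|f\|\le1$. There is a vector $a^*$ such that $e=g-F_{a^*}$ satisfies*

$$|a^*|_2^2\lesssim L^\nu,\qquad\|e\|_\infty^2\lesssim Sb_n^2,\qquad\|e\|_\mu^2\lesssim S\lambda .$$

*If, in every direction, each cell of level $n$ contains at most $4M2^{-n}$ samples, then also $\|e\|_M^2\lesssim S\lambda$.*

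*Proof.* Write $g=\sum_ug_u$ with $\sum_u\|g_u\|^2\le1$. In one dimension, (4.2) and (P4) give

$$\sup_I|g-P_jg|\lesssim b_j\|g\|_I,\qquad I\in\mathcal D_j. \tag{4.5}$$

Hence $\sup_I|\Delta_jg|\lesssim b_j\|g\|_J$, where $J$ is the parent of $I$, and $J=I$ for $j=0$. By (P3), the linear map from $g$ to the coefficient vector of $\Delta_jg$ has norm $\lesssim b_j$ as a map into $\ell_2$.

Norms of operators between Hilbert spaces multiply under tensor products. For $j\in\{0,\dots,n\}^u$, the coefficient vector of $\Delta_jg_u$ thus has norm

$$\lesssim\prod_{i\in u}b_{j_i}\,\|g_u\|\lesssim\omega_j\|g_u\| .$$

We divide these vectors by $\omega_j$ and collect them in $a^*$. Then $|a^*|_2^2\lesssim(n+1)^\nu$, and $e=\sum_ue_u$ with $e_u=g_u-\bigotimes_{i\in u}P_ng_u$.

Insert the operators $P_n$ one direction at a time. They are uniformly bounded in the supremum norm, so (4.5) gives

$$|e_u(x)|\lesssim b_n\sum_{i\in u}s_{u,i}(I_i),\qquad s_{u,i}(I)=\sup_{x'}\|g_u(\cdot,x')\|_I .$$

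Here $I_i\in\mathcal D_n$ contains $x_i$, and $x'$ denotes the variables in $u\setminus\{i\}$. Expand $g_u=\sum_lh_l\otimes\chi_l$ with an orthonormal basis $(\chi_l)$ of $H_{u\setminus\{i\}}$. Point evaluations on this space have norm $\lesssim1$, so $\sum_l\chi_l(x')^2\lesssim1$. It follows that $s_{u,i}(I)^2\lesssim\sum_l\|h_l\|_I^2$, and hence

$$\sum_{I\in\mathcal D_n}s_{u,i}(I)^2\lesssim\|g_u\|^2 .$$

This proves $\|e_u\|_\infty\lesssim b_n\|g_u\|$. It also proves $\|e_u\|^2\lesssim2^{-n}b_n^2\|g_u\|^2$ in $L_2$ of every measure whose marginals give mass $\lesssim2^{-n}$ to the cells of level $n$. Summation with $\sum_u\|g_u\|\le\sqrt S$ finishes the proof. ∎

From now on we abbreviate

$$\Xi=\kappa^{1/2-m}\,S^{2m+1}\,L^{2m\nu^2+\nu+m}.$$

**Theorem 4.4.** *Assume (A) and $M\ge2C_0L$. Let the $\epsilon$-scales be independent of the samples used in (4.1). With probability at least $1-M^{-r}$, all $f$ with $\|f\|\le1$ satisfy*

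$$\sqrt M\,\|f-\hat f\|_{L_2(\Omega,\rho)}+\|f-\hat f\|_\infty\lesssim\Xi\,\big(v(1/M)^{m-1/2}+\epsilon\big).$$

*Proof.* With a large constant $C_1$ put

$$t=\frac{C_1S^2L^{2\nu^2+1}}{\kappa M},\qquad\gamma=v(t)^{m-1/2}+\epsilon,\qquad\lambda_*=\kappa t\,SL^\nu\gamma^2 .$$

Let $\ell$ be the largest integer with $2^{-\ell}>60^\nu v(t)$. For any $a$, split $F_a=p+h$ into the parts with $|j|\le\ell$ and $|j|>\ell$. Then $p\in V_\ell$. All weights occurring in $h$ are $\lesssim\gamma$, so $\|h\|_\infty\lesssim(SL^\nu)^{1/2}\gamma|a|_2$. Lemma 4.2 yields

$$\|F_a\|_\infty^2\le K\big(\|F_a\|_\mu^2+\lambda_*|a|_2^2\big),\qquad K=\frac{CM}{C_1L}, \tag{4.6}$$

where $C$ does not depend on $C_1$.

Let $G=\int\psi\psi^\top d\mu+\lambda_*\mathrm{Id}$. Inequality (4.6) says that $\psi(x)^\top G^{-1}\psi(x)\le K$ for all $x$. Thus the matrices

$$Z_l=G^{-1/2}\big(\psi(x^l)\psi(x^l)^\top+\lambda_*\mathrm{Id}\big)G^{-1/2}$$

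have mean $\mathrm{Id}$ and norm at most $K+1$. Recall that $\log N\lesssim L$. For large $C_0$ and $C_1$, (2.3) shows that with probability at least $1-\frac12M^{-r}$,

$$\|F_a\|_\mu^2+\lambda_*|a|_2^2\le2\big(\|F_a\|_M^2+\lambda_*|a|_2^2\big)\quad\text{for all }a. \tag{4.7}$$

The expected number of samples in a cell of level $n$ is at most $2M2^{-n}$, and $M2^{-n}\ge C_0L$. By the scalar Chernoff bound, the counting condition of Lemma 4.3 also holds with probability at least $1-\frac12M^{-r}$. Neither event depends on $f$, and we assume that both occur.

Comparing $\hat a$ with $a^*$ in (4.1) gives

$$\|g-F_{\hat a}\|_M^2+\lambda|\hat a|_2^2\lesssim SL^\nu\lambda .$$

So $a=\hat a-a^*$ satisfies $|a|_2^2\lesssim SL^\nu$ and $\|F_a\|_M^2\lesssim SL^\nu\lambda$. We have $2^{-n}\asymp L/M\lesssim\kappa t$, and $2^{-n}\lesssim v(t)$ by (3.1). Hence $b_n\lesssim\gamma$ and $\lambda\lesssim\lambda_*$. Now (4.7) gives

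$$\|F_a\|_\mu^2+\lambda_*|a|_2^2\lesssim SL^\nu\lambda_*\asymp M^{-1}S^4L^{2\nu^2+2\nu+1}\gamma^2 .$$

By (4.6), $\|F_a\|_\infty^2$ is at most $K\lesssim M$ times this quantity. Lemma 4.3 shows that $e$ satisfies the same two bounds, and $g-F_{\hat a}=e-F_a$. It remains to insert $v(t)\le Mt\,v(1/M)$. ∎

**Remark 4.5.** If $U$ contains all subsets of $[d]$, the theorem holds without (A) and with $\kappa=1$. Indeed, replace $60^\nu$ by $120^\nu$ and apply Step 2 of Lemma 4.2 to the admissible box $Q\times[\frac14,\frac34]^{u^c}$. This gives (4.4) with $\pi$ uniform on $[\frac14,\frac34]^{u^c}$.

## 5 First setting: Known marginal densities

If $R$ is known, we use the dyadic intervals as cells. On the levels $j\ge1$, let $\mathcal P_I$ consist of the polynomials of degree less than $m$. As a basis we take the monomials in the affine coordinate which maps $I$ to the unit interval. Property (P3) is the equivalence of norms on polynomials. Property (P4) for the norm (2.1) follows from Taylor's formula, and on level $0$ from $\|g\|_\infty\lesssim\|g\|$. So this is a $0$-scale, and Theorem 4.4 gives the upper bound.

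**Theorem 5.1.** *Assume (A) and $M\ge2C_0L$. With probability at least $1-M^{-r}$, all $f$ in the unit ball of $H^m_U(\rho)$ satisfy*

$$\|f-\hat f\|_{L_2(\Omega,\rho)}\lesssim\Xi\,M^{-1/2}v(1/M)^{m-1/2},\qquad\|f-\hat f\|_\infty\lesssim\Xi\,v(1/M)^{m-1/2}.$$

Both estimates are optimal up to logarithms and the factor $\Xi$, for each individual copula which also satisfies (B).

**Theorem 5.2.** *Assume (B) and $M\ge\max_{\varnothing\ne u\in U}2^{|u|}/c_u(\frac12,\dots,\frac12)$. Consider any algorithm based on the $M$ samples. It may be randomized and may use $\rho$. There is $f$ in the unit ball of $H^m_U(\rho)$ such that its output $\tilde f$ satisfies*

$$\sqrt M\,\|f-\tilde f\|_{L_2(\Omega,\rho)}\gtrsim(B\log2M)^{-m\nu}\,v(1/M)^{m-1/2}$$

*with probability at least $\frac14$. The same statement holds with $\|f-\tilde f\|_\infty$ on the left. If $\delta_i\ge\eta\,\tau(R_i)$ for all $i$ and some $\eta\in(0,1]$, both statements hold for $W^m_U(\rho)$, with $B/\eta$ in place of $B$.*

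*Proof.* Put $t=1/M\le\frac12$. Choose $u$ and $x=x_u$ with $\min\{\tau(x),t/c_u(x)\}\ge v(t)/2$. If $\tau(x)c_u(x)<t$, move $x$ along the segment to the centre of the cube. Then $\tau$ does not decrease, and at the centre $\tau c_u\ge t$. So we reach a point where $\tau c_u=t$. In either case we may assume

$$\tau(x)\ge V:=t/c_u(x)\ge v(t)/2\ge t/2 .$$

Let $K=CB\log2M$ with a large constant $C$. Since $V\le\tau(x)$, there is a box $Q=\prod_{i\in u}I_i$ with centre $x$ such that

$$|I_i|\le\tau(x_i)/K,\qquad|Q|=VK^{-\nu}.$$

On $Q$ we have $\tau\ge2^{-\nu-1}/M$. By (B), the function $\log c_u$ differs from $\log c_u(x)$ on $Q$ by at most $\nu BK^{-1}\log(2^{\nu+1}M)\le\log2$. Hence $Q$ has probability at most $2tK^{-\nu}\le1/(2M)$. With probability at least $\frac12$ it contains no sample.

Rescale a fixed smooth bump to each $I_i$. Its norm (2.1) is $\lesssim|I_i|^{1/2-m}$. A suitable multiple $g$ of the product of these bumps therefore has norm at most one and satisfies

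$$\|g\|_\infty\gtrsim|Q|^{m-1/2},\qquad\|g\|_\mu^2\gtrsim|Q|^{2m-1}c_u(x)|Q|=t\,V^{2m-1}K^{-2m\nu}.$$

If $Q$ contains no sample, then $g$ and $-g$ produce the same data. For one of them the error is at least the norm of $g$. So for one sign this happens with probability at least $\frac14$.

For $W^m_U(\rho)$ replace $K$ by $K/\eta$. Then $\rho_i$ varies by at most a factor $2$ on $R_i^{-1}(I_i)$, and $\delta_i\ge|I_i|$ there. Rescale the bump to $R_i^{-1}(I_i)$ in the variable $y_i$. Its norm (2.2) is $\lesssim|I_i|^{1/2-m}$, and its squared norm in $L_2(\Omega_i,\rho_i)$ is $\asymp|I_i|$. The rest of the argument is unchanged. ∎

Together with Proposition 3.2 we obtain the announced exponents.

**Corollary 5.3.** *For a fixed copula from Table 1.1 and known marginals, the optimal $L_2(\Omega,\rho)$-error on the unit ball of $H^m_U(\rho)$ is $M^{-1/2-\theta(m-1/2)}$ up to logarithmic factors. For a Gaussian copula the exponent equals $m$ if and only if every two variables that belong to a common $u\in U$ are independent.*

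## 6 Second setting: Unknown marginal densities

Now we are given $2M$ samples and no information about $\rho$. The first half is used to build the scales, and the second half is used in (4.1).

### 6.1 Grids of empirical quantiles

Let $K=2^{n+\lceil\log_2(24m)\rceil}$. In direction $i$ we cut $\Omega_i$ at the order statistics with indices $\lfloor kM/K\rfloor$, $0<k<K$. We call the resulting intervals *atoms*. A cell of level $j$ is a block of $K_j=K2^{-j}$ consecutive atoms.

Let $0=\xi_0<\dots<\xi_K=1$ be the endpoints of the atoms in the variable $x_i$. The difference $\xi_l-\xi_k$ is distributed as the $s$-th smallest of $M$ uniform variables, where $|s-(l-k)M/K|\le2$, unless it equals $1$. Its tail probabilities are therefore binomial probabilities. Bernstein's inequality and a union bound show that, with probability at least $1-M^{-r}$,

$$\Big|\xi_l-\xi_k-\frac{l-k}K\Big|\le C\sqrt{\frac{(l-k)L}{KM}}\le\frac{l-k}{2K} \tag{6.1}$$

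for all $k<l$ and all directions. The last inequality holds for large $C_0$, because $M/K\ge C_0L/(48m)$. In particular, (P1) holds.

On level $0$ we always use constants. On a cell $I$ of level $j\ge1$ we consider two choices, both computable from the data.

- **Rank scale.** Let $z_I$ be the number of atoms of $I$ to the left of the current atom, divided by $K_j$. We use the basis $1,z_I,\dots,z_I^{m-1}$.
- **Quantile scale.** Call $I$ *balanced* if the lengths of its atoms in the variable $y_i$ are finite and differ by at most a factor $6$. In this case let $z_I$ be the affine function of $y_i$ which maps the cell onto the unit interval, and use $1,z_I,\dots,z_I^{m-1}$. On all other cells use only constants.

**Lemma 6.1.** *Assume (6.1). The rank scale is a $\sqrt{L/M}$-scale for the norm (2.1). The quantile scale is a $0$-scale for the norm (2.2). The constants do not depend on $\rho_i$.*

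*Proof.* Children of balanced cells are balanced. In both constructions, the local coordinate of a parent is an affine function of the local coordinate of its child. This gives (P2).

Property (P3) is clear for constants. Otherwise, (6.1) shows that $I^\circ$ contains at least $K_j/6-2\ge K_j/12\ge2m$ consecutive atoms. Among them choose $2m-1$ consecutive groups of at least $K_j/(48m)$ atoms each, and keep every second group. The $m$ remaining groups have length $\gtrsim|I|$. The values of $z_I\in[0,1]$ on different groups differ by $\gtrsim1$. For the quantile scale this uses that $I$ is balanced. Choose one point $s_k$ from each group. Lagrange interpolation bounds the squared coefficient norm of $p\in\mathcal P_I$ by a constant times $\sum_k|p(s_k)|^2$. Averaging over the choice of the points proves (P3).

On level $0$, (P4) follows from $\|g\|_\infty\lesssim\|g\|$. Let $j\ge1$.

*Rank scale.* For $m=1$ we use $\operatorname{osc}_Ig\le|I|^{1/2}\|g\|_I$. For $m\ge2$ let $\xi$ be the left endpoint of $I$, and put $\tilde x=\xi+|I|z_I(x)\in\bar I$. By (6.1),

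$$|x-\tilde x|\lesssim K^{-1}+\sqrt{2^{-j}L/M}\lesssim|I|^{1/2}\sqrt{L/M}.$$

Moreover $\sup_I|g'|\lesssim|I|^{-1/2}\|g\|_I$. Let $T$ be the Taylor polynomial of $g$ at $\xi$ of degree $m-1$. The function $x\mapsto T(\tilde x)$ belongs to $\mathcal P_I$, and

$$|g(x)-T(\tilde x)|\le|g(x)-g(\tilde x)|+|g(\tilde x)-T(\tilde x)|\lesssim\big(\sqrt{L/M}+|I|^{m-1/2}\big)\|g\|_I .$$

*Quantile scale.* Let $Y=R_i^{-1}(I)$. Suppose first that $\rho_i$ varies by at most a factor $2$ on $Y$. The lengths of the atoms in $x_i$ differ by at most a factor $3$, so $I$ is balanced. Also $|Y|\asymp|I|/\rho_i$ on $Y$. The Taylor polynomial of $f$ in the variable $y_i$ has error at most

$$|Y|^{m-1/2}\|f^{(m)}\|_{L_2(Y)}\lesssim|I|^{m-1/2}\|g\|_I .$$

Otherwise $\delta_i\le|I|$ everywhere on $Y$. Then a constant suffices, because

$$\operatorname{osc}_Ig\le|I|^{1/2}\Big(\int_Y|f'|^2\rho_i^{-1}dy\Big)^{1/2}\le|I|^{m-1/2}\|g\|_I .\qquad∎$$

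### 6.2 Error estimates

**Theorem 6.2.** *Assume (A) and $M\ge2C_0L$.*

*(i) For arbitrary continuous positive marginals, with probability at least $1-2M^{-r}$, the rank scale gives*

$$\|f-\hat f\|_{L_2(\Omega,\rho)}\lesssim\Xi\Big(M^{-1/2}v(1/M)^{m-1/2}+\frac{\sqrt L}M\Big)$$

*for all $f$ in the unit ball of $H^m_U(\rho)$.*

*(ii) For every algorithm which uses $2M$ samples, and which may know the copula, there are smooth marginals on $(0,1)$ with values in $[\frac12,\frac32]$ and a function $f$ in the unit ball of $H^m_U(\rho)$ such that the $L_2(\Omega,\rho)$-error is $\gtrsim\sqrt\kappa/M$ with probability at least $\frac12$.*

*(iii) For arbitrary continuous positive marginals, with probability at least $1-2M^{-r}$, the quantile scale gives both estimates of Theorem 5.1 on the unit ball of $W^m_U(\rho)$.*

*Proof.* For (i) and (iii), condition on the first half of the samples and combine Lemma 6.1 with Theorem 4.4.

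For (ii) we may assume $\{1\}\in U$. Let all other marginals be uniform. Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $|\beta'|\le\frac12$. For independent random signs $\sigma_k$ and $K=8M$ put

$$R_1^\sigma(y)=y+K^{-1}\sum_{k=0}^{K-1}\sigma_k\,\beta(Ky-k),\qquad f^\sigma(y)=\tfrac12R_1^\sigma(y_1).$$

The transformed function is $x_1/2$, whose norm is at most one. Each interval $[k/K,(k+1)/K]$ is mapped onto itself by $R_1^\sigma$. By (A) there is a density $\pi$, independent of $\sigma$, with

$$\rho^\sigma(y)\ge\tfrac\kappa2\,\pi(y_2,\dots,y_d)\quad\text{for }y_1\in[\tfrac14,\tfrac34].$$

Condition on the transformed samples, on the signs of the intervals which contain a sample, and on any randomness of the algorithm. This fixes the output. At least $2M$ of the intervals in $[\frac14,\frac34]$ are empty, and their signs remain independent and uniform. On each of them, at least one of the two signs causes a squared error $\gtrsim K^{-3}$ with respect to $dy_1\otimes\pi$. With probability at least $\frac12$, this occurs on at least $M$ intervals. The squared error in $L_2(\Omega,\rho^\sigma)$ is then $\gtrsim\kappa M^{-2}$. Averaging over the signs yields the assertion for a fixed $\sigma$. ∎

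Under (A) and (B), Theorems 5.2 and 6.2 show that the optimal error for $H^m_U(\rho)$, in the worst case over unknown marginals, is (1.1) plus $M^{-1}$ up to logarithms. For the copulas of Table 1.1 the exponent is

$$\min\{1,\ \tfrac12+\theta(m-\tfrac12)\}.$$

So ranks are as good as the true transformation exactly if $\theta\le1/(2m-1)$. In $W^m_U(\rho)$ the upper bound (1.1) holds without knowing the marginals. It is optimal under (B) whenever $\delta_i\gtrsim\tau(R_i)$, for instance for the marginals of Example 2.2.

## 7 High-dimensional approximation

We summarize the method.

**Algorithm 1.** *Input:* samples, function values, $U$ and $m$.

1. Choose $n$ as in Section 4.
2. In every direction build the dyadic scale if the marginals are known. Otherwise build one of the scales of Section 6.1 from half of the samples.
3. Assemble the sparse matrix with rows $\psi(x^l)^\top$, and delete its zero columns.
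4. Solve (4.1), and return $\hat f$.

The deleted columns would receive the coefficient zero. The matrix has $\lesssim MSL^\nu$ nonzero entries, which bounds the cost of one step of an iterative solver. We make no claim about the number of steps.

The result is interpretable although the samples are dependent. Let $f_u$ be the ANOVA terms with respect to the product of the marginals, as in [15]. Each of them is a signed sum of $2^{|u|}$ averages of $f$. Hence

$$\|f_u-\hat f_u\|_\infty\le2^{|u|}\|f-\hat f\|_\infty ,$$

and our uniform bounds apply to every term. They include combinations of inputs which hardly ever occur in the data.

The family $U$ need not be known either. Let $U_\nu$ be the family of all sets with at most $\nu$ elements.

**Corollary 7.1.** *Let (A) hold for $U_\nu$, and let $v$ be the profile of $U_\nu$. Suppose that $\|f\|\le1$ for an unknown family $U\subset U_\nu$ with $|U|\le S$, and that $M\ge2C_0SL$. Minimize (4.1) also over all subfamilies of $U_\nu$ which are closed under taking subsets and have at most $S$ members. Then the estimate of Theorem 4.4 holds with $S^m\Xi$ in place of $\Xi$.*

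*Proof.* In the proof of Theorem 4.4, the vector $\hat a-a^*$ now belongs to the union of two such families. There are at most $(d+1)^{2\nu S}$ unions, and each has at most $2S$ members. Replace $t$ by $St$. This divides $K$ in (4.6) by $S$, so (2.3) gives (4.7) for all unions simultaneously. The rest of the proof is unchanged, and the final bound grows by at most $S^{1/2}S^{m-1/2}$. ∎

For fixed $\kappa$, $S$ and profile, the dimension enters this bound only through $\log d$. The search over the families is combinatorial.

## 8 Conclusion and outlook

For exact data and integer smoothness, we determined up to logarithms how dependent input variables change the optimal approximation error, for every copula satisfying (A) and (B). The answer depends on the copula only through the profile of the interacting variables. One regularized least squares method attains it without knowledge of the copula. We also determined the additional cost of unknown marginals in $H^m_U(\rho)$ and showed how to avoid it in $W^m_U(\rho)$.

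We do not expect the powers of $L$ and $S$ in $\Xi$ to be optimal. Finding them remains open, as does an efficient version of Corollary 7.1.

## A Gaussian, Student and Clayton copulas

We prove Proposition 3.2. Constants in this appendix may depend on $\nu$, $\Gamma$, $k$ and $a$. We begin with three observations.

First, both $x$ and $\tau(x)$ vary by at most a factor $31$ on an admissible interval.

Second, for $0<\theta\le1$,

$$c_u\ge\alpha\,\tau^{1/\theta-1}\ \text{ for all }\varnothing\ne u\in U\quad\Longrightarrow\quad v(t)\le(t/\alpha)^\theta. \tag{A.1}$$

Indeed, wherever $\tau>(t/\alpha)^\theta$, the assumption gives $t/c_u\le(t/\alpha)^\theta$.

Third, let $Z\sim\mathcal N(0,\Sigma/w)$ with $w>0$. Given $Z_u=z$, the vector $Z_{u^c}$ has law $\mathcal N(Dz,T/w)$, where $D=\Sigma_{u^cu}\Sigma_u^{-1}$ and $T$ is the Schur complement. The matrix $G=T^{-1/2}D$ satisfies

$$G^\top G=(\Sigma^{-1})_{uu}-\Sigma_u^{-1}.$$

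So its columns $G_i$ have $|G_i|_2^2\le\Gamma$. The same identity shows $\|\Sigma_u^{-1}\|\le\nu\Gamma$. If $\sqrt w\,|z-z^0|_\infty\le s$, the quotient of the conditional densities for $z$ and $z^0$ is at least

$$\exp\Big(-s\sum_{i\in u}|\langle\xi,G_i\rangle|-\tfrac12s^2\nu^2\Gamma\Big),$$

where $\xi$ is standard normal under the law for $z^0$. By Jensen's inequality, all these conditional densities have a common minorant of mass at least

$$\exp\big(-s\nu\sqrt\Gamma-\tfrac12s^2\nu^2\Gamma\big). \tag{A.2}$$

**Gaussian copula.** Let $z_i$ be the standard normal quantile of $x_i$, and let $z=(z_i)_{i\in u}$. Then

$$c_u=\det(\Sigma_u)^{-1/2}\exp\big(-\tfrac12z^\top(\Sigma_u^{-1}-\mathrm{Id})z\big),\qquad\frac{e^{-z_i^2/2}}{1+|z_i|}\lesssim\tau(x_i)\le\tfrac12e^{-z_i^2/2}.$$

Hence $\tau(x_i)\,dz_i/dx_i\lesssim1$. Admissible intervals thus have bounded length in $z_i$, and (A.2) with $w=1$ proves (A). Condition (B) follows from $|\partial_{z_i}\log c_u|\lesssim|z|_2$ and $|z|_2^2\le2\log(1/\tau(x_u))$.

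Since $\det\Sigma_u\le1$, we have

$$c_u\ge e^{-(1/\theta-1)|z|_2^2/2}\ge\tau^{1/\theta-1},$$

so (A.1) gives $v(t)\le t^\theta$. Conversely, choose $u$ with $\lambda_{\min}(\Sigma_u)=\theta$, and a corresponding eigenvector $z$ with $|z|_2^2=2\theta\log(1/t)$. At this point $t/c_u=\det(\Sigma_u)^{1/2}t^\theta$ and $\tau\gtrsim t^\theta(\log(1/t))^{-\nu/2}$. This proves the lower bound.

**Student copula.** Let $W$ have the gamma distribution with shape and rate $k/2$, and let $Z\sim\mathcal N(0,\Sigma/W)$ given $W$. Now $z_i$ is the Student quantile of $x_i$, so

$$\tau(x_i)\asymp(1+|z_i|)^{-k},\qquad\tau(x_i)\,dz_i/dx_i\asymp1+|z_i| .$$

Put $\zeta=k+z^\top\Sigma_u^{-1}z\asymp1+|z|_2^2$. On an admissible box, $\zeta$ is comparable to its value $\zeta_0$ at a fixed point $z^0$ of the box, and $|z-z^0|_\infty\lesssim\sqrt{\zeta_0}$. Given $Z_u=z$, the variable $W$ is gamma distributed with shape $(k+|u|)/2$ and rate $\zeta/2$. Its density is therefore $\gtrsim\zeta_0$ on $[1/\zeta_0,2/\zeta_0]$. For $w$ in this interval, (A.2) applies with bounded $s$. Integration over $w$ proves (A).

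Up to a factor $\asymp1$ which does not depend on $z$,

$$c_u=\zeta^{-(k+|u|)/2}\prod_{i\in u}(k+z_i^2)^{(k+1)/2}.$$

Thus $|\partial_{z_i}\log c_u|\lesssim1/(1+|z_i|)$, which gives (B). Moreover,

$$c_u\gtrsim(1+|z|_\infty)^{1-|u|}\gtrsim\tau^{(\nu-1)/k}.$$

For $|u|=\nu$, both sides are comparable at the points $x_u=(s,\frac12,\dots,\frac12)$ with $s\le\frac12$. Now (A.1) and the choice $s\asymp t^\theta$ give $v(t)\asymp t^\theta$ with $\theta=k/(k+\nu-1)$.

**Clayton copula.** We use the representation of [14]. Let $W$ have the gamma distribution with shape $1/a$ and rate $1$. Given $W$, the coordinates are independent with distribution function $\exp(-W(x^{-a}-1))$. Put

$$\zeta=1+\sum_{i\in u}(x_i^{-a}-1)\asymp\Big(\min_{i\in u}x_i\Big)^{-a}.$$

Given $x_u$, the variable $W$ is gamma distributed with shape $1/a+|u|$ and rate $\zeta$. On an admissible box, $\zeta$ varies by a bounded factor, so these laws have a common minorant of mass $\gtrsim1$. The remaining coordinates depend on $x_u$ only through $W$. This proves (A).

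Up to a constant factor,

$$c_u=\zeta^{-1/a-|u|}\prod_{i\in u}x_i^{-a-1}.$$

Since $x_i^{-a}\le\zeta$, we get $x_i|\partial_i\log c_u|\lesssim1$, which gives (B). Finally,

$$c_u\gtrsim\Big(\min_{i\in u}x_i\Big)^{a(|u|-1)}\ge\tau^{a(\nu-1)},$$

and for $|u|=\nu$ both sides are comparable at $x_u=(s,\frac12,\dots,\frac12)$ with $s\le\frac12$. As before, $v(t)\asymp t^\theta$ with $\theta=1/(1+a(\nu-1))$. ∎
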